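# Necessary and Sufficient Sum-of-Squares Conditions for Analysis and Dirichlet Boundary Control of Multivariate Wave Equations with Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a hierarchy of semidefinite programs for stability analysis, state feedback and observer design for scalar linear wave equations in two or more space variables, and we prove that it is exact. The coefficients are polynomials and the lower-order terms may have any sign. The domain is bounded and connected, with a smooth algebraic boundary, and need not be convex. The input is the Dirichlet value, and the output is the normal derivative, on compact subsets of boundary regions defined by a polynomial inequality. Some program in the hierarchy is feasible at rate $\mu\ge0$ if and only if square-integrable inputs can achieve a decay rate above $\mu$. The analogous statement holds for sampled observers. For a nonempty input region, the best rate is determined by the rays that the region fails to deflect. In particular, every rate is feasible exactly when the geometric control condition holds. The Lyapunov functions combine a polynomial kernel with a polynomial multiplier acting on derivatives up to order $k$, and we show that $k$ must grow at least linearly with $\mu$. We give no upper bound on the size of the programs.

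## I. Introduction

Linear Matrix Inequalities (LMIs) are exact for linear ordinary differential equations: if the synthesis LMI is infeasible, no controller exists. For Partial Differential Equations (PDEs), LMI conditions are usually only known to be sufficient. Gahlawat and Peet [1] used Sum-of-Squares (SOS) Lyapunov functions, consisting of a multiplier and a kernel, to design boundary controllers and observers for one-dimensional parabolic PDEs. They conjectured that their conditions become feasible at high degree whenever the plant is controllable and observable. They also proposed extending the approach to multivariate and hyperbolic PDEs. We make this extension for wave equations and prove the corresponding exactness statement.

The systems we study have the form
$$w_{tt}=\nabla\cdot(a(x)\nabla w)+b_0(x)w_t+b(x)\cdot\nabla w+c(x)w \tag{1}$$
on a smooth, bounded, connected domain $\Omega=\{g>0\}\subset\mathbb R^n$, with
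$$w=\chi(x)\,u(x,t)\quad\text{on }\partial\Omega. \tag{2}$$
The coefficients and $g$ are polynomials. The cutoff $\chi$ is compactly supported in a region $\Gamma\subset\partial\Omega$ defined by a polynomial inequality.

These systems present a difficulty that parabolic PDEs do not. High frequencies are not damped by diffusion, and a polynomial kernel has no effect on them. They travel along rays which reflect from the boundary, graze it or glide along it. An exact test must account for all such rays using finitely many polynomial identities.

Convex methods for PDEs include SOS tests based on integration by parts [2], LMIs for wave equations on a hypercube [3], and the partial integral equation test on hyper-rectangles [4]. These are sufficient conditions. The classical multiplier method [5] applies on curved domains and gives explicit identities, but it needs restrictive geometry. Miller [6] showed that first-order differential multipliers cannot in general reach the optimal control regions.

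Sharp results come from microlocal analysis. The geometric control condition of Bardos, Lebeau and Rauch characterizes exact controllability [7], [8]. Rays and eigenvalues determine the decay rate of damped waves [9], [10], and Gramians give rapidly stabilizing feedback for exactly controllable waves [11]. Laurent and Léautaud [12] gave a constructive microlocal proof of observability on compact manifolds. These results do not provide a finite algebraic certificate.

The goal of this paper is to obtain the sharp conditions from a Semi-Definite Program (SDP). Sections III and IV state the problem and show how an operator inequality produces gains. Section V parameterizes positive functionals. Section VI gives the SDP and the main result, Theorem 2, which is proved in Section VII. Sections VIII and IX construct controllers and observers. Section X shows that derivatives of unbounded order are needed, and Section XI compares the result with earlier work. Our LMIs differ from those of [1], and we make no claim about the feasibility of the latter.

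## II. Notation

We write $|\xi|_a^2=\xi^Ta(x)\xi$, $g_i=\partial_ig$ and $\partial_\nu=\nu\cdot a\nabla$, where $\nu=-\nabla g/|\nabla g|$. The vector of monomials of degree at most $d$ is $Z_d(x)$. The letter $C$ denotes constants that may change. A *coercive* operator is bounded, self-adjoint and bounded below by a positive multiple of the identity.

A polynomial matrix is SOS if it equals $U^TU$ for a polynomial matrix $U$. It is *SOS on* $\{h_1\ge0,\dots,h_m\ge0\}$ if it equals $S_0+\sum h_iS_i$ with SOS matrices $S_i$. An equation counts as two inequalities. At fixed degree this is an LMI constraint. We use three facts.

- **(P1)** A polynomial that is positive on a compact set $\{h_1\ge0,\ h_2=0\}$ equals $s_0+h_1s_1$ on that set, with $s_0,s_1$ SOS [13].
- **(P2)** If $\{h_1\ge0\}$ is compact, a polynomial matrix that is positive definite on $\{h_1\ge0,\dots,h_m\ge0\}$ is SOS on that set [13], [14].
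- **(P3)** Let $M_1$ and $M_2\ge0$ be continuous symmetric matrix functions on a compact set. If $M_1$ is positive definite on $\ker M_2$ at every point, then $M_1+rM_2>0$ for all large $r$. This is Finsler's lemma and follows by compactness.

## III. Problem Statement

**Assumption 1.** We have $n\ge2$, and $a,b_0,b,c,g,\gamma$ are real polynomials. The set $\Omega=\{g>0\}$ is nonempty and connected, $\{g\ge0\}\subset(-1,1)^n$, and $\nabla g\ne0$ on $\{g=0\}$. The matrix $a$ is symmetric and positive definite on $\bar\Omega$. Finally, $\Gamma=\{x\in\partial\Omega:\gamma(x)>0\}$.

This assumption holds throughout. The set $\Gamma$ may be empty, and $\chi\in C_c^\infty(\Gamma)$ is a design choice. Given $\mu\ge0$, we consider three problems.

1. *Stability analysis:* certify that solutions with $u=0$ decay at a rate above $\mu$.
2. *State feedback:* find a feedback that achieves a rate above $\mu$.
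3. *Observer design:* estimate the state at a rate above $\mu$ from a boundary measurement of $\partial_\nu w$, and use the estimate for feedback.

### A. Existence, Uniqueness and Duality

Let $\mathcal H=H_0^1\times L_2$, with state $z=(w,w_t)$ and $\|z\|^2=\int_\Omega(|\nabla w|_a^2+w_t^2)$. For $u=0$, Equations (1)–(2) read $\dot z=\mathcal Az$. The operator $\mathcal A$ generates a group, and $D(\mathcal A^j)$ is a closed subspace of $H^{j+1}\times H^j$. Put $\mathcal Cz=-\chi\partial_\nu w$. By hidden regularity [15], the map $z\mapsto\mathcal Ce^{t\mathcal A}z$ is bounded from $\mathcal H$ to $L_2((0,T)\times\partial\Omega)$. Hence the *dual system*
$$\tfrac{d}{dt}\langle y,z\rangle=\langle y,\mathcal Az\rangle+\langle u,\mathcal Cz\rangle,\qquad z\in D(\mathcal A), \tag{3}$$
is well posed for $L_2$ inputs.

The *transposed equation* is (1) with $(b,c)$ replaced by $(-b,\,c-\nabla\cdot b)$. Pair its state $(p,p_t)$ with $(w,w_t)\in L_2\times H^{-1}$ through $\langle w_t,p\rangle+\langle w,p_t-b_0p\rangle$. By Green's formula, the plant (1)–(2) on $L_2\times H^{-1}$ is the dual system of the transposed equation.

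We call (3) *stabilizable at a rate above $\mu$* if there are $\chi$, $C$ and $\mu'>\mu$ such that every initial state admits an input with
$$\sup_{t\ge0}e^{\mu't}\|y(t)\|+\|e^{\mu't}u\|_{L_2}\le C\|y(0)\|. \tag{4}$$
No feedback structure is imposed.

### B. Rays

Let $\Sigma=\{(x,\xi):x\in\bar\Omega,\ |\xi|_a=1\}$ and
$$\mathsf G=a\xi\cdot\nabla_x-\tfrac12\sum_j\xi^T(\partial_ja)\xi\,\partial_{\xi_j},\qquad \mathsf N=\nabla g\cdot\nabla_\xi,\qquad \beta=b_0-b\cdot\xi .$$
A *ray* is a Lipschitz curve $\rho(s)=(x(s),\xi(s))$, $0\le s\le S$, in $\{g\ge0,\ |\xi|_a\le1\}$ such that, for some measurable $\theta(s)\in[0,1]$, almost everywhere
$$\rho'=\theta\mathsf G+(1-\theta)\mathsf N,\qquad \theta(1-|\xi|_a^2)=0,\qquad(1-\theta)g(x)=0. \tag{5}$$
Time is $dt=\theta\,ds$, the *duration* is $T=\int dt$, and the *impulse* of the wall is $d\pi=(1-\theta)\,ds$. Thus a ray is a geodesic inside $\Omega$. At a reflection, time stops while $\xi$ crosses a chord of the unit ball. Gliding corresponds to $0<\theta<1$. Integrating the derivative of $\nabla g\cdot a\xi$ along a ray gives
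$$S\le C(1+T). \tag{6}$$

A ray is *uncontrolled* if it receives no impulse at points of $\Gamma$. Define
$$\mu_\Gamma=-\tfrac12\limsup_{T\to\infty}\ \sup\ \frac1T\int\beta\,dt, \tag{7}$$
where the supremum is over uncontrolled rays of duration $T$, and $\sup\emptyset=-\infty$. Then $\mu_\Gamma=\infty$ exactly when every sufficiently long ray is deflected by $\Gamma$. This is the *geometric control condition*; as in [7], merely grazing $\Gamma$ does not count. Reversing rays shows that the transposed equation has the same $\mu_\Gamma$.

## IV. A Framework for Analysis and Control

For matrices, $\dot y=A^Ty+C^Tu$ can be stabilized at a rate above $\mu$ if and only if $A^TP+PA+2\mu P<C^TC$ for some $P>0$. We therefore seek $\mu'>\mu$ and a coercive $\mathcal P$ with
$$2\langle\mathcal Pz,(\mathcal A+\mu')z\rangle\le\|\mathcal Cz\|^2,\qquad z\in D(\mathcal A). \tag{8}$$
Since $\mathcal C$ is unbounded, we obtain gains through a discrete-time inequality.

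**Lemma 1.** *Let $\Phi$ and $\mathcal O$ be bounded, $\mathcal P$ coercive and $\varrho>0$. Suppose $\Phi^*\mathcal P\Phi\le\mathcal S:=\varrho^2\mathcal P+\mathcal O^*\mathcal O$. Put $\mathcal R=\mathcal O\mathcal S^{-1}\Phi^*$ and $\mathcal T=\Phi^*-\mathcal O^*\mathcal R$. Then*
$$\varrho^{-2}\langle\mathcal Ty,\mathcal P^{-1}\mathcal Ty\rangle+\|\mathcal Ry\|^2\le\langle y,\mathcal P^{-1}y\rangle. \tag{9}$$

*Proof.* Since $\mathcal T=\varrho^2\mathcal P\mathcal S^{-1}\Phi^*$, the left side equals $\|\mathcal S^{-1/2}\Phi^*y\|^2$. The hypothesis says that $\|\mathcal P^{1/2}\Phi\mathcal S^{-1/2}\|\le1$. Taking adjoints gives (9). ∎

For any $h>0$, define the *sampled operators*
$$\Phi=e^{h\mathcal A},\qquad(\mathcal Oz)(t)=\mathcal Ce^{t\mathcal A}z,\quad 0<t<h. \tag{10}$$
Integrating (8) gives the hypothesis of Lemma 1 with $\varrho=e^{-\mu'h}$. In (3), the input
$$u(jh+t)=-(\mathcal Ry(jh))(h-t) \tag{11}$$
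gives $y(jh+h)=(\Phi^*-\mathcal O^*\mathcal R)y(jh)$. Thus (4) holds whenever some bounded $\mathcal R$ makes the spectral radius of this operator less than $e^{-\mu h}$.

## V. Sum-of-Squares Functionals with Higher-Order Multipliers

Let $J_k$ be the vector of derivatives $\partial_x^\alpha w$, $|\alpha|\le k$, and $\partial_x^\alpha w_t$, $|\alpha|\le k-1$. We treat its entries as independent variables and use (1) to eliminate $w_{tt}$ whenever it arises. Every space-time derivative of order at most $k$ is then a combination of these entries with polynomial coefficients. Fix $k\ge2$, and write $J=J_k$ and $J'=J_{k-1}$.

A *form of order $k$* is a quadratic form in $J$ with coefficients polynomial in $x$. We identify it with its matrix. Its *principal part* is its restriction to $J'=0$. It is *elliptic* if this part is positive definite on $\bar\Omega$, and *subprincipal* if this part is zero.

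The *symbol* $\sigma$ of a form or linear expression of order $k$ is obtained by keeping only derivatives of order $k$ and substituting $(1,-\xi)$ for $(\partial_t,\nabla)$. It is a well-defined function on $\Sigma$.

For an arbitrary square-integrable vector $J(x)$, let $\ell_d(J)=\int_\Omega Z_d\otimes J\,dx$ be its moments. The cone $\Xi_d$ consists of the nonnegative functionals
$$\int_\Omega\begin{bmatrix}J(x)\\ \ell_d(J)\end{bmatrix}^T(S_0+gS_1)\begin{bmatrix}J(x)\\ \ell_d(J)\end{bmatrix}dx,$$
where $S_0,S_1$ are SOS of degree at most $2d$. Expanding gives a polynomial multiplier and a polynomial kernel. Membership in $\Xi_d$ is therefore an LMI, whose data include the moments of $\Omega$.

Two further functionals express that $J$ comes from a state in
$$\mathcal Z=(H^k\cap H_0^1)\times(H^{k-1}\cap H_0^1)\subset D(\mathcal A).$$
Below, $\phi$ ranges over the entries of $J'$, and its derivatives are read from $J$.

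First, $\mathcal N_d$ is the sum of the squares of
$$\int_\Omega\partial_i(gp\phi),\qquad\int_\Omega\partial_i(pw),\qquad\int_\Omega\partial_i(pw_t),$$
over all $i$, all $\phi$ and all monomials $p$ with $\deg(gp)\le d$. Note that $\mathcal N_d\in\Xi_d$. Polynomials are dense in $C^1(\bar\Omega)$. Hence $\mathcal N_d(J)=0$ for all $d$ if and only if $J$ comes from a state in $\mathcal Z$.

Second, extend $g\phi$ by zero to $(-1,1)^n$. Let $\Pi_d$ be the orthogonal projection onto polynomials of degree less than $d$ in each variable, and put
$$\mathcal W_d=\sum_\phi\left(d^{-2}\|\nabla(g\phi)\|^2+\|\Pi_d(g\phi)\|^2-\|g\phi\|^2\right).$$
The orthonormal Legendre coefficients of an $H^1$ function $\psi$ satisfy $\sum_\alpha\alpha_i(\alpha_i+1)\psi_\alpha^2=\int(1-x_i^2)\psi_{x_i}^2$. Therefore
$$0\le\mathcal W_d\le Cd^{-2}\|J\|^2\quad\text{on }\mathcal Z. \tag{12}$$
This replaces the Wirtinger inequality used in [1].

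**Theorem 1.** *Let $D$ be an elliptic form and $\mathcal K$ a quadratic form in finitely many moments of $J$. Suppose $\int_\Omega D+\mathcal K\ge\epsilon\|J\|^2$ on $\mathcal Z$, with $\epsilon>0$. Put $D_\kappa=D+\kappa\nabla\cdot(g|J'|^2\nabla g)$. Then there are $\kappa,\lambda,r,\epsilon'>0$ and $d_1$ such that, for all large $d_2$,*
$$\int_\Omega D_\kappa+\mathcal K-\lambda\mathcal W_{d_1}+r\mathcal N_{d_2}-\epsilon'\|J\|^2\in\Xi_{d_2}.$$

*Proof.* The added divergence is subprincipal and has zero integral on $\mathcal Z$. On $\partial\Omega$ it equals $\kappa|\nabla g|^2|J'|^2$. By (P3), $D_\kappa>0$ on $\partial\Omega$ for large $\kappa$. By (P3) again, $D_\kappa+\lambda g^2|J'|^2>0$ on $\bar\Omega$ for large $\lambda$. For large $d_1$, the functional
$$\mathcal X=\int_\Omega D_\kappa+\mathcal K-\lambda\mathcal W_{d_1}$$
then has a positive definite multiplier $M$. By (12), it is coercive on $\mathcal Z$.

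We claim that $\mathcal X+j\mathcal N_j$ is coercive on all of $L_2$ for some $j$. Otherwise there are unit vectors $J^{(j)}$ at which it is at most $1/j$. Take a weakly convergent subsequence with limit $J$. Every $\mathcal N_d$ vanishes at $J$, so $J$ comes from $\mathcal Z$. Since the kernel has finite rank,
$$\mathcal X(J^{(j)})=\mathcal X(J)+\int_\Omega(J^{(j)}-J)^TM(J^{(j)}-J)+o(1).$$
This forces $J=0$ and $J^{(j)}\to0$ strongly, a contradiction.

After subtracting a small $\epsilon'\|J\|^2$, we have a coercive functional $\int J^TM_1J+\ell^TK_1\ell$. Here $M_1>0$ on $\bar\Omega$, $\ell=\int ZJ$ and $Z=Z_d\otimes I$ for some $d$. Let $G=\int ZM_1^{-1}Z^T>0$. Testing with $J=M_1^{-1}Z^TG^{-1}\ell$ gives $K_1+G^{-1}>0$. Approximate
$$G^{-1}ZM_1^{-1}Z^TG^{-1}+(K_1+G^{-1})/|\Omega|$$
uniformly by a symmetric polynomial matrix $S$ with the same integral, $K_1+2G^{-1}$. By the Schur complement,
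$$\begin{bmatrix}M_1&-Z^TG^{-1}\\-G^{-1}Z&S\end{bmatrix}>0\quad\text{on }\bar\Omega.$$
This matrix represents the functional, so (P2) applies. Finally, $\mathcal N_{d_2}-\mathcal N_j\in\Xi_{d_2}$ for $d_2\ge j$. ∎

The use of $S$ follows the spacing functions of [16].

## VI. An Exact Test for Stability and Stabilizability

The *tangential fields* are $\partial_t$, $g\partial_i$ and $g_i\partial_j-g_j\partial_i$. Let $B=\sum_Y(Yw)^2$, where $Y$ ranges over all products of at most $k$ tangential fields, including the empty product. This form vanishes on $\partial\Omega$ along smooth solutions with $u=0$. Our Lyapunov function is
$$V=\int_\Omega M\,dx+\ell^TK\ell,\qquad \ell=\ell_{d_2}(J_1),\qquad\dot\ell=\ell_{d_2}(\partial_tJ_1).$$

**The test at rate $\mu$.** Given $k\ge2$, $d_1$ and $d_2$, find forms $M$, $D$ and $F=(F_1,\dots,F_n)$ of order $k$, a matrix $K\ge0$ and scalars $\lambda,r\ge0$ such that
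$$\partial_tM+\nabla\cdot F+2\mu M=-D, \tag{S1}$$
$$M-|J|^2\ \text{ is SOS on }\{g\ge0\}, \tag{S2}$$
$$-F\cdot\nabla g+rB-|J|^2\ \text{ is SOS on }\{g=0,\ \gamma\le0\}, \tag{S3}$$
$$-F\cdot\nabla g+r\left(B+|J'|^2+|\partial_tJ'|^2\right)-|J|^2\ \text{ is SOS on }\{g=0\}, \tag{S4}$$
$$\int_\Omega D-2\ell^TK(\dot\ell+\mu\ell)-\lambda\mathcal W_{d_1}+r\mathcal N_{d_2}-\|J\|^2\in\Xi_{d_2}. \tag{S5}$$

All unknown polynomials have degree at most $2d_2$, and (S1) is an identity in $x$ and $J_{k+1}$. The test is therefore a finite SDP. Condition (S3) makes the flux $F$ point outward off $\Gamma$. On $\Gamma$, only the weaker condition (S4) is imposed.

**Theorem 2.** *Under Assumption 1, the following are equivalent for each $\mu\ge0$.*

- **(a)** *The test at rate $\mu$ is feasible for some $k,d_1,d_2$.*
- **(b)** *Inequality (8) holds for some $\chi\in C_c^\infty(\Gamma)$, some $\mu'>\mu$ and some coercive $\mathcal P$.*
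- **(c)** *The dual system (3) is stabilizable at a rate above $\mu$.*
- **(d)** *We have $\mu<\mu_\Gamma$ and, if $\Gamma$ is empty, every eigenvalue of $\mathcal A$ has real part less than $-\mu$.*

Taking $\gamma=-1$ solves the analysis problem. In that case the test is feasible for some $k,d_1,d_2$ if and only if $\|e^{t\mathcal A}\|\le Ce^{-\mu't}$ for some $\mu'>\mu$.

## VII. From Rays to Sum-of-Squares Certificates

We use four published results. Call a ray *regular* if it meets $\partial\Omega$ only in transversal reflections, finitely many in each bounded time interval.

- **(R1)** A ray starting on $\Sigma$ is determined by its initial point. Indeed, in the time variable, (5) describes a free particle subject to $g\ge0$, with a nonnegative normal reaction measure and elastic impacts. Such motions are unique for analytic data [17].
- **(R2)** Almost every point of $\Sigma$ starts a regular ray defined for all time [18, Ch. 6].
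- **(R3)** Let a regular ray start and end in $\Omega$. Gaussian beams [19] give solutions $w_j$ of (1)–(2) with $u=0$ and $\|z_j(0)\|=1$ that concentrate on it. That is, at each time $t$ other than a reflection time, the functions $w_j$, $\nabla w_j+\xi(t)\partial_tw_j$ and $|x-x(t)|\,\partial_tw_j$ tend to zero in $L_2(\Omega)$.
- **(R4)** Let $\vartheta$ be a compactly supported probability measure and $v$ a bounded Borel vector field with $\int v\cdot\nabla\varphi\,d\vartheta=0$ for all smooth $\varphi$. For each $S$ there is a probability measure on integral curves $\rho$ of $v$ on $[0,S]$ under which every $\rho(s)$ has law $\vartheta$ [20, Thm. 8.2.1].

We also use the classical energy currents [21]. For a field $X=X^0(x)\partial_t+\vec X(x)\cdot\nabla$, put $L=\frac12(\phi_t^2-|\nabla\phi|_a^2)$ and
$$M_X[\phi]=\phi_t\,X\phi-X^0L,\qquad F_X[\phi]=-(X\phi)\,a\nabla\phi-L\vec X. \tag{13}$$
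The symbol of $X$ is $\sigma(X)=X^0-\vec X\cdot\xi$. The calculations involving these currents are in Lemmas 6–8 of the Appendix.

### A. Uncontrolled Rays Limit the Rate

**Lemma 2.** *Condition (c) implies $\mu<\mu_\Gamma$.*

*Proof.* By duality, (4) implies that solutions of $\dot z=\mathcal Az$ satisfy
$$\|z(T)\|\le Ce^{-\mu'T}\|z(0)\|+C\|\mathcal Cz\|_{L_2(0,T)}, \tag{14}$$
with $C$ independent of $T$. Take a regular ray and the solutions in (R3). The energy identity gives $\frac d{dt}\|z_j\|^2=\beta\|z_j\|^2+o(1)$ almost everywhere, with bounded remainders. Hence $\|z_j(t)\|^2\to E(t):=\exp\int_0^t\beta\,dt$.

Extend $\chi$ smoothly and take $X=\chi^2\nabla g\cdot\nabla$. Integrate $\partial_tM_X[w_j]+\nabla\cdot F_X[w_j]$ over space and time. Lemma 6 and (R3) give
$$\int_0^T\!\!\int_{\partial\Omega}\chi^2|\nabla g|\,|\nabla w_j|_a^2\ \longrightarrow\ -\big[E\sigma(X)\big]_0^T+\int_0^TE\,(\mathsf G+\beta)\sigma(X)\,dt.$$
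By (5), the limit equals $\int E\chi^2|\nabla g|^2\,d\pi$. Thus (14) yields
$$E(T)^{1/2}\le Ce^{-\mu'T}+C\Big(\int E\chi^2\,d\pi\Big)^{1/2}. \tag{15}$$
By slightly shortening the ray, this also holds when it ends on $\partial\Omega$.

Now take any uncontrolled ray of positive duration. After deleting an initial piece of chord, it starts on $\Sigma$. By (R2), choose regular rays on the same interval $[0,S]$ whose initial points lie over $\Omega$ and converge to its initial point. Along a subsequence, the curves converge uniformly and their functions $\theta$ converge weak-$*$. Conditions (5) pass to the limit, so by (R1) the limit is the given ray.

The durations and the integrals of $\beta$ therefore converge, and $\int\chi^2d\pi\to0$. Inequality (15) gives $\int(\beta+2\mu')\,dt\le C$ on every uncontrolled ray. Hence $\mu_\Gamma\ge\mu'$. ∎

### B. A Polynomial Escape Function

Let $\Sigma_0=\{(x,\xi):x\in\partial\Omega\setminus\Gamma,\ |\xi|_a\le1\}$. This set is compact.

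**Lemma 3.** *If $\mu<\mu_\Gamma$, there is a polynomial $m(x,\xi)$ with*
$$m>0\ \text{ and }\ (\mathsf G+\beta+2\mu)m<0\ \text{ on }\Sigma,\qquad\mathsf Nm<0\ \text{ on }\Sigma_0.$$

*Proof.* It suffices to find a smooth $\varphi$ with $\mathsf G\varphi+\beta+2\mu<0$ on $\Sigma$ and $\mathsf N\varphi<0$ on $\Sigma_0$. We then approximate $e^\varphi$ by a polynomial in $C^1$.

Suppose there is no such $\varphi$. Then the affine space of pairs $(\mathsf G\varphi+\beta+2\mu,\ \mathsf N\varphi)$ misses the open negative cone of $C(\Sigma)\times C(\Sigma_0)$. The Hahn–Banach theorem gives nonnegative measures $\vartheta_1$ on $\Sigma$ and $\vartheta_0$ on $\Sigma_0$, of total mass one, such that for all $\varphi$
$$\int\mathsf G\varphi\,d\vartheta_1+\int\mathsf N\varphi\,d\vartheta_0=0,\qquad\int(\beta+2\mu)\,d\vartheta_1\ge0.$$

Put $\vartheta=\vartheta_0+\vartheta_1$ and $\theta=d\vartheta_1/d\vartheta$, choosing $\theta=1$ off $\Sigma_0$ and $\theta=0$ on $\Sigma_0\setminus\Sigma$. Apply (R4) to $v=\theta\mathsf G+(1-\theta)\mathsf N$ on $\Sigma\cup\Sigma_0$. Almost every resulting curve stays in this closed set and is an uncontrolled ray. The mean of $\int(\beta+2\mu)\,dt$ over these rays is $S\int(\beta+2\mu)\,d\vartheta_1\ge0$.

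So for every $S$, some uncontrolled ray has $\int(\beta+2\mu)\,dt\ge0$. By (6), the durations tend to infinity with $S$. This contradicts $\mu<\mu_\Gamma$. ∎

### C. Decomposition into Energy Currents

The next lemma converts the escape function into currents whose density and boundary flux have the correct sign pointwise. Call a polynomial field $X$ *admissible* if
$$X^0>|\vec X|_{a^{-1}}\ \text{ on }\bar\Omega,\qquad Xg>0\ \text{ on }\partial\Omega\setminus\Gamma. \tag{16}$$
For large $C$, the field $X_*=C\partial_t+\nabla g\cdot\nabla$ is admissible. Let $\eta(x,\xi)$ be the vector of symbols of the spatial tangential fields.

**Lemma 4.** *If $\mu<\mu_\Gamma$, there are finitely many admissible fields $X_j$ and polynomials $q_j(x,\eta)$ with*
$$(\mathsf G+\beta+2\mu)\sum_jq_j(x,\eta)^2\sigma(X_j)<0\quad\text{on }\Sigma.$$

*Proof.* Take $m$ from Lemma 3. Fix a point $(x_0,\eta_0)$ in the image of $\Sigma$ under $(x,\xi)\mapsto(x,\eta)$. We first construct a smooth vector $\mathbf X(x,\eta)$ near this point that satisfies (16) at the point and has $m=\mathbf X^0-\vec{\mathbf X}\cdot\xi$ on the corresponding part of $\Sigma$.

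If $x_0\in\Omega$, then $\xi$ is locally a smooth function of $(x,\eta)$. Take $\mathbf X=(m,0)$.

If $x_0\in\partial\Omega$, put $\mathbf n=\nabla g/|\nabla g|_a$, $s=\mathbf n^Ta\xi$, $\xi'=\xi-s\mathbf n$ and $\tau=|\xi'|_a^2$. The formula
$$\xi_j'=|\nabla g|_a^{-2}\sum_i(a\nabla g)_i(g_i\xi_j-g_j\xi_i)$$
shows that $\xi'$ is a smooth function of $(x,\eta)$. On $\Sigma$ we have $s^2=1-\tau$. Separating even and odd powers of $s$ therefore gives
$$m=m_0(x,\xi')-m_1(x,\xi')\,s$$
with smooth $m_0,m_1$. Positivity of $m$ at both $\xi'\pm s\mathbf n$ gives $m_0>|m_1s|$. Moreover, $-m_1$ is the mean of $\mathbf n\cdot\nabla_\xi m$ over the chord joining these two covectors. Hence $m_1>0$ if $x_0\notin\Gamma$, even when $s=0$. Define
$$\mathbf X^0=m_0+\frac{m_1^2}{m_0}\tau,\qquad\vec{\mathbf X}=a\Big(m_1\mathbf n+\frac{m_1^2}{m_0}\xi'\Big).$$
Then $\mathbf X^0-\vec{\mathbf X}\cdot\xi=m$ and $\vec{\mathbf X}\cdot\nabla g=m_1|\nabla g|_a$. Also,
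$$(\mathbf X^0)^2-|\vec{\mathbf X}|_{a^{-1}}^2=\frac{(m_0^2+m_1^2\tau)(m_0^2-m_1^2s^2)}{m_0^2}>0.$$
Thus $\mathbf X$ has the required properties.

The vectors satisfying (16) at $x_0$ form an open convex cone. Values of admissible fields are dense in this cone: interpolate between a given vector and $X_*$ with a cutoff, then approximate by polynomials. We can therefore choose $n+1$ admissible fields whose values at $x_0$ form a basis in which $\mathbf X(x_0,\eta_0)$ has positive coordinates. These coordinates remain smooth and positive nearby.

Take their square roots and use a finite partition of unity consisting of squares. This gives $m=\sum_j\psi_j(x,\eta)^2\sigma(X_j)$ on $\Sigma$, with smooth $\psi_j$. Since $\mathsf G$ is tangent to $\{|\xi|_a=1\}$, it has the same effect on both sides. Approximating each $\psi_j$ by a polynomial in $C^1$ completes the proof. ∎

### D. Construction of the Multiplier

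**Lemma 5.** *If $\mu<\mu_\Gamma$, there are $k\ge2$ and $M,F,D,r$ such that (S1) holds, $D$ is elliptic, and the forms in (S2)–(S4) are positive definite on their respective sets.*

*Proof.* We build $M$ and $F$ in steps, always defining $D$ by (S1).

*Step 1.* Let $k-1$ exceed the degree in $\eta$ of every $q_j$. Form an operator $Q_j$ by replacing each monomial $\eta^\alpha$ in $q_j$ by the corresponding product of tangential fields times $\partial_t^{k-1-|\alpha|}$. Every $Q_j$ then has a factor $\partial_t$. Put
$$M=\sum_jM_{X_j}[Q_jw],\qquad F=\sum_jF_{X_j}[Q_jw].$$
By Lemmas 4 and 6, $D$ has order $k$ and $\sigma(D)>0$ on $\Sigma$. This symbol does not depend on $k$.

*Step 2.* By (P1), $\sigma(D)-2\epsilon=s_0+gs_1$ on $\Sigma$ for a small $\epsilon>0$. By (P2), $a-\alpha I=S_0+gS_1$ for a small $\alpha>0$. Hence on $\Sigma$,
$$1-(\alpha|\xi|^2)^j=\xi^T(S_0+gS_1)\xi\ \sum_{i<j}(\alpha|\xi|^2)^i.$$
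Fix $k$ so large that $s_0,s_1$ have degree at most $2k$ in $\xi$. Then on $\Sigma$,
$$\sigma(D)=\epsilon(\alpha|\xi|^2)^k+\epsilon(\alpha|\xi|^2)^{k-1}+\sum p_i^2+g\sum\tilde p_i^2,$$
where $p_i,\tilde p_i$ have degree at most $k$ in $\xi$. Each of these is the symbol of an expression of order $k$. The first two terms are symbols of positive multiples of $|\nabla^kw|^2$ and $|\nabla^{k-1}w_t|^2$.

So $\sigma(D)$ is the symbol of an elliptic form. By Lemma 7, adding subprincipal forms to $M$ and $F$ makes $D$ itself elliptic.

*Step 3.* Add $\delta\sum_YM_{X_*}[Yw]$ to $M$ and $\delta\sum_YF_{X_*}[Yw]$ to $F$, summing over all products $Y$ of $k-1$ tangential fields. For small $\delta>0$, the form $D$ remains elliptic.

We claim that $\sum_Y|\nabla_{t,x}Yw|^2$ is elliptic. Write $\zeta=(\zeta_0,\zeta')$ for the variables corresponding to $(\partial_t,\nabla)$, and put $p=\zeta_0^2-|\zeta'|_a^2$. We must show that the symbols of the components of $\nabla_{t,x}Y$ span the homogeneous polynomials of degree $k$ modulo $p$. In $\Omega$ this is clear, because the tangential fields span all directions. On $\partial\Omega$ they span a hyperplane. Since $|\nabla g|_a\ne0$, division by $p$ reduces any polynomial to degree at most one in the remaining variable. The claim follows. By Lemma 6(i), $M$ is now elliptic.

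*Step 4.* Let $x\in\partial\Omega$, and let $J\ne0$ satisfy $B=0$ and $J'=0$. Subprincipal forms vanish at $J$. Since $B=0$, every tangential field annihilates each $Q_jw$ and each $Yw$, so Lemma 6(ii) applies to them.

The terms from Step 3 make a positive contribution to $-F\cdot\nabla g$. The terms from Step 1 are nonnegative if $x\notin\Gamma$. They vanish at any $x$ if also $\partial_tJ'=0$, because $Q_j$ has a factor $\partial_t$.

Now add $C|J'|^2$ to $M$ and $-C|J'|^2\nabla g$ to $F$. This changes $D$ by a subprincipal form. By (P3), for large $C$ and $r$ the forms in (S2)–(S4) are positive definite without the term $-|J|^2$. Rescaling restores that term. ∎

### E. Proof of Theorem 2

**(a) ⇒ (b) ⇒ (c) ⇒ (d).** On $\mathcal Z$ we have $\mathcal W_{d_1}\ge0$ and $\mathcal N_{d_2}=0$. Thus (S5) gives the hypothesis of Lemma 8 with $\mathcal F=0$, and (b) follows. Section IV gives (c). Lemma 2 gives $\mu<\mu_\Gamma$, and the eigenvalue condition for empty $\Gamma$ is immediate.

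**(d) ⇒ (c).** Take the forms of Lemma 5. Ellipticity gives $\int D\ge4\epsilon\|J\|^2-C\|J'\|^2$ for some $\epsilon>0$. By Rellich's theorem, $z\mapsto J'$ is compact from $\mathcal Z$ to $L_2$. Taking large multiples of sufficiently many vectors of an orthonormal basis of $\mathcal H$, we obtain $\psi_1,\dots,\psi_N\in\mathcal H$ with
$$\int_\Omega D\ge3\epsilon\|J\|^2-\sum_i\langle z,\psi_i\rangle^2\quad\text{on }\mathcal Z. \tag{17}$$
Lemma 8 now gives (8) with an extra term $\|\mathcal F'z\|^2$ on the right, where $\mathcal F'$ has finite rank.

Apply Lemma 1 to the sampled operators, with the additional output $z\mapsto\mathcal F'e^{t\mathcal A}z$. This output is Hilbert–Schmidt. Deleting its part of the feedback is a compact perturbation, and leaves an operator $\mathcal T=\Phi^*-\mathcal O^*\mathcal R$ with essential spectral radius at most $e^{-\mu'h}$. Its spectral subspace for $\{|s|\ge e^{-\mu h}\}$ is therefore finite-dimensional.

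Suppose this part is not controllable by $\mathcal O^*$. By the Hautus test, there are $s$ with $|s|\ge e^{-\mu h}$ and a complex $z\ne0$ with $\Phi z=sz$ and $\mathcal Oz=0$. The space of such $z$ lies in an eigenspace of $\mathcal T^*$, so it is finite-dimensional. It is also invariant under $e^{t\mathcal A}$. It thus contains an eigenvector of $\mathcal A$ with $\mathcal Cz=0$, whose eigenvalue has real part at least $-\mu$.

If $\Gamma$ is empty, this contradicts (d). Otherwise $\chi\not\equiv0$, and the eigenfunction has zero Cauchy data on an open piece of $\partial\Omega$. By Holmgren's theorem and analyticity, it vanishes on the connected set $\Omega$, again a contradiction. Finite-dimensional pole placement now brings the spectral radius below $e^{-\mu h}$, which proves (c).

**(c) and (d) ⇒ (a).** We use the kernel to cancel the finite sum in (17). By (4), choose a decaying trajectory and input starting from each $\psi_i$. Multiply them by $e^{\mu t}$ and call the results $y_i,u_i$. The operator $\mathcal P_1=\sum_i\int_0^\infty y_i\otimes y_i\,dt$ is nonnegative and trace class. Integrating $\frac d{dt}\langle y_i,z\rangle^2$ with (3) gives, for $z\in D(\mathcal A)$,
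$$-2\langle\mathcal P_1z,(\mathcal A+\mu)z\rangle=\sum_i\Big(\langle z,\psi_i\rangle^2+2\int_0^\infty\langle y_i,z\rangle\langle u_i,\mathcal Cz\rangle\,dt\Big).$$
The integrals are bounded by $C\|z\|\,\|\mathcal Cz\|$.

Linear combinations of moments of $J_1$ are dense in $\mathcal H^*$. Hence $\mathcal P_1$ can be approximated in norm by forms $\ell^TK\ell$ with $K\ge0$. On $\mathcal Z$ we have $\|z\|+\|\mathcal Az\|\le C\|J\|$. With (17) and Young's inequality, we obtain $K\ge0$ and $C_1$ such that
$$\int_\Omega D-2\ell^TK(\dot\ell+\mu\ell)+C_1\int_{\partial\Omega}\chi^2|\nabla w|^2\ge\epsilon\|J\|^2\quad\text{on }\mathcal Z.$$

Choose a polynomial $q$ with $0\le q-C_1\chi^2/|\nabla g|\le\delta$ on $\partial\Omega$, and add $q|\nabla w|^2\nabla g$ to $F$. This increases $\int D$ by at least the boundary integral above. Since $k\ge2$, the change in $D$ is subprincipal. Because $\chi=0$ off $\Gamma$, the form in (S3) stays positive definite for small $\delta$. The form in (S4) does so after increasing $r$.

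Apply Theorem 1 with $\mathcal K=-2\ell^TK(\dot\ell+\mu\ell)$. Replacing $D$ by $D_\kappa$ amounts to adding $-\kappa g|J'|^2\nabla g$ to $F$, which changes nothing on $\partial\Omega$. After rescaling and increasing $r$, we obtain (S5). For large $d_2$, (P2) gives (S2)–(S4). ∎

## VIII. State-Feedback Controller Synthesis

**Theorem 3.** *Let Assumption 1 hold, with $\Gamma$ nonempty, and let $\mu\ge0$. The following are equivalent:*

- *The plant (1)–(2) on $L_2\times H^{-1}$ is stabilizable at a rate above $\mu$.*
- *The test at rate $\mu$ for the transposed equation is feasible for some $k,d_1,d_2$.*
- *$\mu<\mu_\Gamma$.*

*In particular, every rate is feasible if and only if the geometric control condition holds. Each solution of the test yields a bounded sampled feedback (11) for every $h>0$, and also a static, possibly unbounded, state feedback. Both achieve a rate above $\mu$.*

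*Proof.* Only the static feedback remains to be constructed. Let $\mathcal A$, $\mathcal C$ and the operator $\mathcal P$ of Lemma 8 refer to the transposed equation. For large $\omega>0$, put $\mathcal U=(\omega-\mu'-\mathcal A)^{-1}$. By (8), Lemma 1 applies with
$$\Phi=2\omega\,\mathcal U-I,\qquad\mathcal O=\sqrt{2\omega}\,\mathcal C\mathcal U,\qquad\varrho=1.$$
If $\mathcal Tf=-f$, then (9) gives $\mathcal Rf=0$. Hence $\mathcal U^*f=0$ and $f=0$. For $y=(\mathcal T+I)f$ we may therefore define
$$\mathcal Gy=\omega(\mathcal T-I)f,\qquad u=-\sqrt{2\omega}\,\mathcal Rf.$$
Pairing $y$ with $(\omega-\mu'-\mathcal A)z$ gives
$$\langle(\mathcal G-\mu')y,z\rangle=\langle y,\mathcal Az\rangle+\langle u,\mathcal Cz\rangle.$$
Thus $\mathcal G-\mu'$ is the closed-loop operator. By (9), $2\langle\mathcal Gy,\mathcal P^{-1}y\rangle\le-\|u\|^2$. Also $(\omega-\mathcal G)y=2\omega f$, so $\omega-\mathcal G$ is onto. By the Lumer–Phillips theorem, the closed loop generates a semigroup. Integrating the last inequality gives (4). ∎

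## IX. Observer Synthesis and Output Feedback

Let the sensor region $\Gamma_o$ be defined by a polynomial $\gamma_o$, and let $v=-\chi_o\partial_\nu w$ with $\chi_o\in C_c^\infty(\Gamma_o)$. For $L_2$ inputs, $v$ is defined as a distribution [15].

A *sampled observer* is a copy of (1)–(2) with the same input, zero initial state and output $\hat v$. At the end of each interval of length $h$, we add $\mathcal L(v-\hat v)$ to its state. Here $\mathcal L$ is a bounded operator from $L_2((0,h)\times\partial\Omega)$ to $\mathcal H$. If $z(0)\in\mathcal H$, the error $\tilde z$ stays in $\mathcal H$, the difference $v-\hat v$ is square integrable on each interval, and
$$\tilde z(jh+h)=(\Phi-\mathcal L\mathcal O)\tilde z(jh).$$
The observer has *rate above $\mu$* if this operator has spectral radius less than $e^{-\mu h}$.

**Theorem 4.** *Let Assumption 1 hold, and let $\mu\ge0$ and $h>0$. A sampled observer with rate above $\mu$ exists if and only if the test at rate $\mu$ for (1) and $\Gamma_o$ is feasible for some $k,d_1,d_2$.*

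*Suppose also that the conditions of Theorem 3 hold. Then applying (11) to the observer state gives, for some $\mu'>\mu$ and all $z(0)\in\mathcal H$,*
$$\|(w,w_t)(t)\|_{L_2\times H^{-1}}\le Ce^{-\mu't}\|z(0)\|_{\mathcal H}.$$

*Proof.* If the test is feasible, take $\mathcal L=\mathcal R^*$ from Lemma 1. Conversely, given $\mathcal L$, the gain $\mathcal L^*$ stabilizes the dual system, and Theorem 2 applies.

At the sampling times, the closed loop in the variables $((w,w_t),\tilde z)$ is a bounded triangular system on $(L_2\times H^{-1})\times\mathcal H$. Both diagonal blocks have spectral radius less than $e^{-\mu h}$. Well-posedness extends the resulting estimate to all times. ∎

## X. Necessity of Higher-Order Multipliers

The experiments in [1] indicate that multipliers alone give only a limited range of feasibility for parabolic PDEs, and that kernels remove the limit. For waves, a limit remains at every fixed order $k$, whatever the degree of the kernel.

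**Theorem 5.** *Under Assumption 1, there is a constant $C$, depending only on $\Omega$ and the coefficients, such that feasibility of the test at rate $\mu$ and order $k$ implies $\mu\le Ck$.*

*Proof.* Let $m=\sigma(M)$. It has degree at most $2k$ in $\xi$ and is positive on $\Sigma$ by (S2). Every functional in $\Xi_{d_2}$ has a nonnegative multiplier, so (S5) gives $\sigma(D)>0$.

Near an interior point, insert into (S1) a geometric-optics solution with phase $t-\varphi(x)$, where $|\nabla\varphi|_a=1$. Its squared leading amplitude $I$ solves $I_t+\nabla\cdot(Ia\nabla\varphi)=\beta I$. To leading order, with $\xi=\nabla\varphi$,
$$\partial_t(mI)+\nabla\cdot(\sigma(F)I)+2\mu mI=-\sigma(D)I.$$
At a given point, the unit covector $\nabla\varphi$ and the gradient $\nabla I$ are arbitrary. Hence $\sigma(F)=m\,a\xi$ and $(\mathsf G+\beta+2\mu)m=-\sigma(D)<0$.

Fix a closed ball $U\subset\Omega$ and a small $t_0>0$. By compactness, each $x\in U$ has a cap of unit covectors, of size independent of $x$, whose backward geodesics of duration $t_0$ stay in $\Omega$ and end in $U$. Let $m^*$ be the maximum of $m$ on the part of $\Sigma$ over $U$. On each cap,
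$$m\le e^{(\max|\beta|-2\mu)t_0}m^*.$$
A trigonometric polynomial of degree $2k$ is bounded by $C_0^k$ times its maximum on an arc of fixed length. Apply this to great circles through the centre of each cap. We obtain $m^*\le C_0^ke^{(\max|\beta|-2\mu)t_0}m^*$, which gives the claim. ∎

## XI. Comparison With and Relation to Existing Results

### A. Convex Tests

The multiplier-plus-kernel structure, and the use of a dual test for controllers and a primal test for observers, come from [1]. Polynomial boundary fluxes appear in [2]. The multivariate tests in [3], [4] are sufficient conditions on boxes, although [4] covers systems and boundary conditions that we do not. Theorem 2 is necessary and sufficient, allows curved and nonconvex domains, and includes boundary synthesis.

### B. Multipliers and Microlocal Analysis

Escape functions go back to Morawetz, Ralston and Strauss [22], and Miller [6] related them to geometric control. We do not claim as new that geometric control implies stabilizability [7], [11]. For empty $\Gamma$, the equivalence of (c) and (d) is a form of the results in [9], [10]. What is new is their equivalence with the finite certificate (a). In particular, multipliers of sufficiently high order, together with a polynomial kernel, reach the sharp geometric condition.

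Describing a reflection as motion along a chord is familiar in symplectic geometry [23]. The duality in Lemma 3 follows Sullivan's method [24]. The resulting equation for measures is closely related to the boundary transport equation studied by Burq, Dehman and Le Rousseau [25].

## XII. Conclusion and Future Work

For scalar Dirichlet wave equations with polynomial data on smooth, bounded, connected domains, one SOS hierarchy determines the best decay rates of the free system, of boundary state feedback and of sampled boundary observers. Feasibility of the controller and observer tests also yields an output-feedback controller.

We have proved no upper bound on $k$, $d_1$ or $d_2$, and we report no numerical experiments. As in [1], recovering the gains requires an operator inversion after the SDP is solved. Degree bounds, Neumann actuation, domains with corners and coupled systems are left for future work.

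## Appendix

**Lemma 6 (Energy currents).** *The currents (13) have the following properties.*

1. *(i) If $X^0>|\vec X|_{a^{-1}}$, then $M_X[\phi]$ is positive definite in $(\phi_t,\nabla\phi)$.*
2. *(ii) At a boundary point where $\phi_t=0$ and $\nabla\phi$ is parallel to $\nabla g$, we have $-F_X[\phi]\cdot\nabla g=\frac12(Xg)|\nabla\phi|_a^2$.*
3. *(iii) Let $\phi=Qw$, where $Q$ has order $k-1\ge0$, time-independent coefficients and symbol $q$. Then $\sigma(M_X[\phi])=q^2\sigma(X)$. Moreover, $\partial_tM_X[\phi]+\nabla\cdot F_X[\phi]$ has order $k$ and symbol $(\mathsf G+\beta)(q^2\sigma(X))$.*

*Proof.* We have $M_X=\frac12X^0(\phi_t^2+|\nabla\phi|_a^2)+\phi_t\vec X\cdot\nabla\phi$. This gives (i) and the first symbol in (iii). Part (ii) follows by substitution.

With $\Box=\partial_t^2-\nabla\cdot a\nabla$, the product rule gives
$$\begin{aligned}\partial_tM_X+\nabla\cdot F_X={}&\Box\phi\,X\phi-a\nabla\phi\cdot\Big(\phi_t\nabla X^0+\sum_j\phi_{x_j}\nabla X^j\Big)\\&+\tfrac12\nabla\phi^T(Xa)\nabla\phi-L\,\nabla\cdot\vec X.\end{aligned}$$
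The two middle terms have combined symbol $q^2\,\mathsf G\sigma(X)$. The last has symbol zero on $\Sigma$. Finally,
$$\Box Qw=Q(b_0w_t+b\cdot\nabla w+cw)+[\Box,Q]w$$
has order $k$, and by Leibniz's rule its symbol is $\beta q+2\mathsf Gq$. Multiplying by $\sigma(X\phi)=q\sigma(X)$ and adding proves (iii). ∎

**Lemma 7 (Forms with zero symbol).** *A form of order $k\ge2$ whose symbol vanishes on $\Sigma$ equals $\partial_tM'+\nabla\cdot F'+D'$, where $M',F',D'$ are subprincipal forms of order $k$.*

*Proof.* Work modulo expressions of this type, and write $\partial_0=\partial_t$. Let $\phi,\psi$ be derivatives of $w$ of order $k-1$, and let $f(x)$ be a polynomial. For $0\le i,j\le n$,
$$f(\partial_i\phi\,\partial_j\psi-\partial_j\phi\,\partial_i\psi)=\partial_i(f\phi\,\partial_j\psi)-\partial_j(f\phi\,\partial_i\psi)-\phi(\partial_if\,\partial_j\psi-\partial_jf\,\partial_i\psi).$$
Derivatives can therefore be exchanged between the two factors. So the class of $\sum f_{\alpha\alpha'}\partial^\alpha w\,\partial^{\alpha'}w$, with $|\alpha|=|\alpha'|=k$, depends only on the homogeneous polynomial $\sum f_{\alpha\alpha'}\zeta^{\alpha+\alpha'}$.

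Divide this polynomial by $p=\zeta_0^2-|\zeta'|_a^2$. The remainder is affine in $\zeta_0$. For $x\in\Omega$ it vanishes at both roots $\zeta_0=\pm|\zeta'|_a$, so it is zero. The form is thus equivalent to a sum of terms $f\,(\partial^\alpha\Box w)\,\partial^{\alpha'}w$ with $|\alpha|=k-2$ and $|\alpha'|=k$. By (1), these are subprincipal. ∎

**Lemma 8 (Recovery of $\mathcal P$).** *Suppose (S1) holds, the forms in (S2)–(S4) are nonnegative on their sets, and $K\ge0$. Suppose also that, for some $\epsilon>0$ and some bounded finite-rank operator $\mathcal F$ on $\mathcal H$,*
$$\int_\Omega D-2\ell^TK(\dot\ell+\mu\ell)\ge\epsilon\|J\|^2-\|\mathcal Fz\|^2\quad\text{on }\mathcal Z.$$
*Then there are $\chi\in C_c^\infty(\Gamma)$, $\mu'>\mu$, a coercive $\mathcal P$ and a bounded finite-rank $\mathcal F'$ with*
$$2\langle\mathcal Pz,(\mathcal A+\mu')z\rangle\le\|\mathcal Cz\|^2+\|\mathcal F'z\|^2,\qquad z\in D(\mathcal A).$$
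*We may take $\mathcal F'=0$ if $\mathcal F=0$, and $\chi\not\equiv0$ if $\Gamma$ is nonempty.*

*Proof.* Consider solutions with data in $\bigcap_jD(\mathcal A^j)$, for which $B=0$ on $\partial\Omega$. By (S3) and continuity, $-F\cdot\nabla g\ge\frac12|J|^2$ outside a fixed compact set $\Gamma_1\subset\Gamma$. On $\Gamma_1$ we use (S4). After decreasing $\epsilon$, the divergence theorem gives
$$\dot V+2\mu V\le-\epsilon\|J\|_\Omega^2-\epsilon\|J\|_{\partial\Omega}^2+C\int_{\Gamma_1}\left(|J'|^2+|\partial_tJ'|^2\right)+\|\mathcal Fz\|^2. \tag{18}$$

Choose $\chi=1$ near $\Gamma_1$, and nonzero if $\Gamma$ is nonempty. Choose $\omega\le-\mu-\frac12$ in the resolvent set of $\mathcal A$. Put
$$l=k-1,\qquad v_j=(\partial_t-\omega)^j\mathcal Cz,\qquad\Lambda=(1-\Delta_{\partial\Omega})^{1/2},\qquad\|v\|_s=\|\Lambda^sv\|.$$
The boundary is noncharacteristic and $w$ vanishes there. Hence on $\Gamma_1$, every entry of $J'$ is a combination of time and tangential derivatives of $v_0$ of order at most $l-1$. The integral in (18) is therefore at most
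$$C\Big(\|v_0\|_{l-1}^2+\sum_{j=1}^l\|v_j\|_{l-j}^2\Big). \tag{19}$$
Also $\|v_0\|_l\le C\|J\|_{\partial\Omega}$.

We remove all terms of (19) except $\|v_l\|_0^2$ by adding a boundary term to $V$. A chain of $l$ integrators is observable from its first state. Its observer Lyapunov inequality gives a matrix $W>0$ and a constant $C_0$ with
$$2\sum_{i,j=0}^{l-1}W_{ij}y_iy_{j+1}\le-\sum_{j=0}^ly_j^2+C_0(y_0^2+y_l^2),\qquad y\in\mathbb R^{l+1}.$$
For $\delta,\kappa>0$, set
$$y_j=\kappa^j\Lambda^{l-j}v_j,\qquad V_\partial=\delta\kappa\sum_{i,j=0}^{l-1}W_{ij}\langle\Lambda^{-1}y_i,y_j\rangle.$$
Since $(\partial_t-\omega)y_j=\kappa^{-1}\Lambda y_{j+1}$, we have
$$\dot V_\partial+2\mu V_\partial\le-V_\partial-\delta\sum_{j=0}^l\kappa^{2j}\|v_j\|_{l-j}^2+\delta C_0\left(\|v_0\|_l^2+\kappa^{2l}\|v_l\|_0^2\right).$$
Moreover, $V_\partial\ge\delta\kappa\,\lambda_{\min}(W)\|v_0\|_{l-1}^2$. First choose $\delta$ so that $\delta C_0\|v_0\|_l^2\le\epsilon\|J\|_{\partial\Omega}^2$. Then choose $\kappa$ large enough to absorb (19). For $U=V+V_\partial$ and some $C_2>0$, this gives
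$$\dot U+2\mu U\le-\epsilon\|J\|_\Omega^2+C_2\|\mathcal C(\mathcal A-\omega)^lz\|^2+\|\mathcal Fz\|^2. \tag{20}$$

The trace theorem gives $\|v_j\|_{l-j-1/2}\le C\|J\|_\Omega$ for $j<l$. With (S2), this shows that $U$ is equivalent to $\|J\|_\Omega^2$, and hence to $\|(\mathcal A-\omega)^lz\|^2$. Define
$$\langle z,\mathcal Pz\rangle=C_2^{-1}\,U\big((\mathcal A-\omega)^{-l}z\big),\qquad\mathcal F'=C_2^{-1/2}\mathcal F(\mathcal A-\omega)^{-l}.$$
Then $\mathcal P$ is coercive, and (20) gives the claim for some $\mu'>\mu$ on $\bigcap_jD(\mathcal A^j)$. This set is a core for $\mathcal A$, so the claim holds on $D(\mathcal A)$. ∎

## References

[1] A. Gahlawat and M. M. Peet, "A convex sum-of-squares approach to analysis, state feedback and output feedback control of parabolic PDEs," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1507.05888.

[2] G. Valmorbida, M. Ahmadi and A. Papachristodoulou, "Stability analysis for a class of partial differential equations via semidefinite programming," *IEEE Trans. Autom. Control*, vol. 61, 2016.

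[3] E. Fridman and M. Terushkin, "New stability and exact observability conditions for semilinear wave equations," *Automatica*, vol. 63, 2016. arXiv:1602.07567.

[4] D. S. Jagt and M. M. Peet, "A state-space representation of linear multivariate PDEs and stability analysis using SDP," arXiv:2508.14840.

[5] J.-L. Lions, "Exact controllability, stabilization and perturbations for distributed systems," *SIAM Rev.*, vol. 30, 1988.

[6] L. Miller, "Escape function conditions for the observation, control, and stabilization of the wave equation," *SIAM J. Control Optim.*, vol. 41, 2002.

[7] C. Bardos, G. Lebeau and J. Rauch, "Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary," *SIAM J. Control Optim.*, vol. 30, 1992.

[8] N. Burq and P. Gérard, "Condition nécessaire et suffisante pour la contrôlabilité exacte des ondes," *C. R. Acad. Sci. Paris*, vol. 325, 1997.

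[9] G. Lebeau, "Équation des ondes amorties," in *Algebraic and Geometric Methods in Mathematical Physics*, Kluwer, 1996.

[10] H. Koch and D. Tataru, "On the spectrum of hyperbolic semigroups," *Comm. Partial Differential Equations*, vol. 20, 1995.

[11] V. Komornik, "Rapid boundary stabilization of linear distributed systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[12] C. Laurent and M. Léautaud, "Uniform observability estimates for linear waves," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016.

[13] K. Schmüdgen, "The K-moment problem for compact semi-algebraic sets," *Math. Ann.*, vol. 289, 1991.

[14] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

[15] I. Lasiecka, J.-L. Lions and R. Triggiani, "Non homogeneous boundary value problems for second order hyperbolic operators," *J. Math. Pures Appl.*, vol. 65, 1986.

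[16] M. M. Peet, A. Papachristodoulou and S. Lall, "Positive forms and stability of linear time-delay systems," *SIAM J. Control Optim.*, vol. 47, 2009.

[17] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Arch. Ration. Mech. Anal.*, vol. 154, 2000.

[18] I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai, *Ergodic Theory*, Springer, 1982.

[19] J. Ralston, "Gaussian beams and the propagation of singularities," in *Studies in Partial Differential Equations*, MAA, 1982.

[20] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[21] S. Alinhac, *Geometric Analysis of Hyperbolic Differential Equations: An Introduction*, Cambridge Univ. Press, 2010.

[22] C. S. Morawetz, J. V. Ralston and W. A. Strauss, "Decay of solutions of the wave equation outside nontrapping obstacles," *Comm. Pure Appl. Math.*, vol. 30, 1977.

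[23] S. Artstein-Avidan and Y. Ostrover, "Bounds for Minkowski billiard trajectories in convex bodies," *Int. Math. Res. Not.*, 2014.

[24] D. Sullivan, "Cycles for the dynamical study of foliated manifolds and complex manifolds," *Invent. Math.*, vol. 36, 1976.

[25] N. Burq, B. Dehman and J. Le Rousseau, "Measure and continuous vector field at a boundary II: geodesics and support propagation," preprint, 2024.
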